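\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\AND}{\mathbin{\mathsf{AND}}}
\newcommand{\UNION}{\mathbin{\mathsf{UNION}}}
\newcommand{\FILTER}{\mathbin{\mathsf{FILTER}}}
\newcommand{\BIND}[2]{\ \mathsf{BIND}(#1\ \mathsf{AS}\ #2)}
\newcommand{\GRAPH}{\mathsf{GRAPH}\ }
\newcommand{\SEED}{\mathsf{SEED}\ }
\newcommand{\U}{\mathcal{U}}
\newcommand{\Lit}{\mathcal{L}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\adoc}{\mathit{adoc}}
\newcommand{\data}{\mathrm{data}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\terms}{\mathrm{terms}}
\newcommand{\lpe}{\mathit{lpe}}
\newcommand{\fw}{\mathit{fw}}
\newcommand{\bw}{\mathit{bw}}
\newcommand{\other}{\mathit{other}}
\newcommand{\test}{\mathit{test}}
\newcommand{\id}{\mathit{id}}
\newcommand{\occ}{\mathrm{occ}}
\newcommand{\Eq}{\mathrm{Eq}}
\newcommand{\Next}{\mathrm{Next}}

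\begin{document}

\title{A Simpler Proof of the Expressiveness Theorem for LDQL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Several languages have been proposed for querying the Web of Linked Data. Hartig and P\'erez showed that their language LDQL is strictly more expressive than three of them: property path patterns without reverse paths under context-based set semantics, NautiLOD without actions, and SPARQL under the reachability criteria $c_{\mathsf{All}}$, $c_{\mathsf{None}}$ and $c_{\mathsf{Match}}$. We give a simpler, self-contained proof of this theorem. The first two inclusions rest on one closure lemma for binary relations, and the third on one construction shared by the three criteria. All the separations follow from one example with two triples, which also separates LDQL from SPARQL under every other reachability criterion.
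\end{abstract}

\section{Introduction}

Linked Data is spread over RDF documents that a client discovers by looking up URIs. A query over such data must therefore say which links to follow as well as which answers to return. Three ways of doing so are SPARQL under reachability-based semantics~\cite{H12}, the navigational language NautiLOD~\cite{FPG15}, and property paths (PPs) under context-based semantics~\cite{HPi15}.

Hartig and P\'erez introduced the language LDQL and showed that it is strictly more expressive than each of the three~\cite[Theorems 1--6]{HP15}. Their inclusions concern single PP-patterns without reverse paths under set semantics, NautiLOD without actions, and three specific reachability criteria. The main obstacle is that LDQL navigation yields a dataset, and so loses every value that cannot be looked up, whereas PPs and NautiLOD may return such values.

The proof in~\cite{HP15} treats each formalism on its own. For PPs, it nests an induction on path length inside a structural induction, and then gives further translations for constant endpoints, whose verification is left to the reader. For NautiLOD, it builds a second translation and rewrites the expression to expose its last step. Each reachability criterion gets its own double inclusion. Strictness takes five more arguments.

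The contribution of this paper is a simpler proof of all six statements.
\begin{enumerate}
\item[(i)] We isolate an operation that LDQL can apply to \emph{any} binary relation it defines: iteration along paths on which every node, except possibly the last, can be looked up. Up to empty paths, this is the star of NautiLOD. After loops are deleted, it is also the star of PPs. This removes the nested induction, the second translation and the rewriting.
\item[(ii)] The endpoints of a PP-pattern are imposed at the very end by one join, which covers URIs, literals and repeated variables.
\item[(iii)] Each of the three reachability criteria amounts to a finite set of triple patterns, so one construction serves them all.
\item[(iv)] One example with two triples gives every separation. It works for arbitrary reachability criteria.
\end{enumerate}

The closest earlier work is~\cite{HP15} itself. We use its definitions and none of its results, but we borrow several of its queries: the use of $\mathsf{SEED}$ and $\mathsf{GRAPH}$ to name the current URI and to scan all documents, the translations of the PP operators (which Lemma~\ref{lem:closure} applies to arbitrary relations), the starred union of subqueries for $c_{\mathsf{Match}}$, and the separating query. Reading path expressions as binary relations is standard; see~\cite{PAG10,ZV15}. Bogaerts et al.~\cite{B23} study a different comparison, between LDQL and subweb specifications. There is also a journal version~\cite{HP16} of~\cite{HP15}, whose full text we have not consulted. Our comments on the original proof refer to the extended version on arXiv.

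Section~\ref{sec:model} recalls the data model. Section~\ref{sec:ldql} recalls LDQL and states two lemmas. Section~\ref{sec:comp} states the six theorems, numbered as in~\cite{HP15}, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:proofs} contains the complete proofs.

\section{Data Model}\label{sec:model}

Let $\U$, $\mathcal B$, $\Lit$ and $\V$ be disjoint infinite sets of URIs, blank nodes, literals and variables. A \emph{term} is an element of $\U\cup\mathcal B\cup\Lit$. A \emph{triple} is an element of $(\U\cup\mathcal B)\times\U\times(\U\cup\mathcal B\cup\Lit)$. Each \emph{document} $d$ holds a finite set $\data(d)$ of triples, and different documents share no blank nodes.

\begin{definition}
A \textbf{Web of Linked Data}, or Web, is a pair $W=\tup{D,\adoc}$, where $D$ is a finite set of documents and $\adoc$ is a partial function from $\U$ onto $D$.
\end{definition}

We call a term \emph{live} if it is a URI in $\dom(\adoc)$. For live $u$ we put $G_u=\data(\adoc(u))$. The set of terms that occur in the triples of $W$ is $\terms(W)$.

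\begin{example}\label{ex:web}
Take distinct URIs $u_A,u_B,u_C,p_0$ and two documents with
\[
\data(d)=\{\tup{u_A,p_0,u_B}\},\qquad \data(d')=\{\tup{p_0,p_0,p_0}\}.
\]
Two Webs over these documents are given by the lookup functions
\[
W_1:\ u_A\mapsto d,\ \ u_B\mapsto d',\ \ u_C\mapsto d;
\qquad
W_2:\ u_A\mapsto d,\ \ u_C\mapsto d'.
\]
In both Webs, $p_0$ is not live, and $u_A$ is the only live URI that occurs in its own document.
\end{example}

\section{Definition of LDQL}\label{sec:ldql}

As in~\cite{HP15}, SPARQL graph patterns have the set semantics of~\cite{AGP09}, with $\mathsf{BIND}$ added from~\cite{SPARQL}. For a solution mapping $\mu$, we write $\mu[\gamma]$ for $\mu(\gamma)$ if $\gamma\in\dom(\mu)$ and for $\gamma$ otherwise. A triple $t$ \emph{matches} a triple pattern $tp$ if $\mu[tp]=t$ for some $\mu$, applied componentwise.

Recall that the empty pattern $\{\,\}$ has the empty mapping as its only solution. The pattern $\GRAPH ?v\ P$ evaluates $P$ in each named graph and joins the result with the binding of $?v$ to the name of that graph. The pattern $P\BIND{\gamma}{?v}$, for a new variable $?v$, extends each solution $\mu$ of $P$ by $?v\mapsto\mu[\gamma]$. Equality in filters is identity of terms.

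\subsection{LDQL Queries}

A \emph{link pattern} $lp$ is a triple whose entries are URIs, the wildcard $\_$, or the symbol $+$; its third entry may also be a literal. For a set $U$ of URIs, $\mathrm{dataset}_W(U)$ has a named graph $\tup{u,G_u}$ for each live $u\in U$. Its default graph is the union of these graphs.

\begin{definition}[\cite{HP15}]
\textbf{LDQL queries} $q$ and \textbf{link path expressions} (LPEs) are the expressions built by the constructors below. Here $P$ is a graph pattern, and $U\subseteq\U$ and $V\subseteq\V$ are finite. Over a Web $W$ and a finite set $S$ of seed URIs, a query returns a set of mappings:
\begin{align*}
\sem{\tup{\lpe,P}}^S_W&=\text{the result of $P$ over }\mathrm{dataset}_W\bigl(\textstyle\bigcup_{u\in S}\sem{\lpe}^u_W\bigr),\\
\sem{\SEED U\ q}^S_W&=\sem{q}^U_W,\\
\sem{\SEED ?v\ q}^S_W&=\textstyle\bigcup_{u\in\U}\bigl(\sem{q}^{\{u\}}_W\bowtie\{\{?v\mapsto u\}\}\bigr),\\
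\sem{q_1\AND q_2}^S_W&=\sem{q_1}^S_W\bowtie\sem{q_2}^S_W,\\
\sem{q_1\UNION q_2}^S_W&=\sem{q_1}^S_W\cup\sem{q_2}^S_W,\\
\sem{\pi_V q}^S_W&=\{\mu|_V : \mu\in\sem{q}^S_W\}.
\end{align*}
From a context URI $u$, an LPE returns a set of URIs. This set is empty if $u$ is not live. For live $u$,
\begin{align*}
\sem{\varepsilon}^u_W&=\{u\},\\
\sem{\lpe_1/\lpe_2}^u_W&=\textstyle\bigcup\{\sem{\lpe_2}^{v}_W : v\in\sem{\lpe_1}^u_W\},\\
\sem{\lpe_1|\lpe_2}^u_W&=\sem{\lpe_1}^u_W\cup\sem{\lpe_2}^u_W,\\
\sem{\lpe^*}^u_W&=\{u\}\cup\sem{\lpe}^u_W\cup\sem{\lpe/\lpe}^u_W\cup\cdots,\\
\sem{\,[\lpe]\,}^u_W&=\{u : \sem{\lpe}^u_W\neq\emptyset\},\\
\sem{\tup{?v,q}}^u_W&=\{b\in\U : \mu(?v)=b\text{ for some }\mu\in\sem{q}^{\{u\}}_W\}.
\end{align*}
Finally, $\sem{lp}^u_W$ consists of the live URIs that stand at a wildcard position in some triple of $G_u$ that agrees with $lp$ at all non-wildcard positions, where $+$ is read as $u$.
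\end{definition}

\begin{example}\label{ex:query}
Let $q_0=\tup{\tup{+,p_0,\_},\ (?x,?x,?x)}$. Then
\[
\sem{q_0}^{\{u_A\}}_{W_1}=\{\{?x\mapsto p_0\}\},\qquad
\sem{q_0}^{\{u_C\}}_{W_1}=\emptyset,\qquad
\sem{q_0}^{\{u_A\}}_{W_2}=\emptyset.
\]
In the first case the link pattern selects $u_B$, whose document is $d'$. In the other two it selects nothing, because $u_C$ is not the subject of the triple in $d$, and because $u_B$ is not live in $W_2$.
\end{example}

For a triple pattern $tp=(\gamma_1,\gamma_2,\gamma_3)$ and a variable $?v$ not in it, let $\occ(tp,?v)$ be the $\mathsf{UNION}$ of the three patterns $tp\BIND{\gamma_i}{?v}$. Three facts can be read off the definitions.
\begin{enumerate}
\item[(F1)] From seed set $\{a\}$, the query $\tup{\lpe,\GRAPH ?v\ \{\,\}}$ returns exactly the mappings $\{?v\mapsto b\}$ with $b$ live and $b\in\sem{\lpe}^a_W$.
\item[(F2)] A live URI $b$ is in $\sem{\lpe^*}^a_W$ if and only if there are live URIs $a=a_0,\dots,a_m=b$, $m\ge0$, with $a_i\in\sem{\lpe}^{a_{i-1}}_W$ for $1\le i\le m$.
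\item[(F3)] Over a graph $G$, the values that $\occ(tp,?v)$ gives to $?v$ are exactly the terms in those triples of $G$ that match $tp$.
\end{enumerate}

\subsection{Algebraic Properties of Definable Relations}

A \emph{relation} $R$ assigns to each Web $W$ a set $R_W$ of pairs of terms. We omit $W$ when it is clear.

\begin{definition}
A relation $R$ is \textbf{definable} if, for any two distinct variables $?x,?y$, there is an LDQL query $Q_R(?x,?y)$ such that, for all $W$ and $S$,
\[
\sem{Q_R(?x,?y)}^S_W=\bigl\{\{?x\mapsto a,\ ?y\mapsto b\} : (a,b)\in R_W\bigr\}.
\]
\end{definition}

We write $R\circ R'$ for composition, with $R$ applied first. An \emph{$R$-path} is a sequence $a_0,\dots,a_n$, $n\geq1$, whose consecutive pairs are in $R$. The transitive closure $R^+$ consists of the pairs $(a_0,a_n)$ of all $R$-paths. The \emph{live closure} $R^\oplus$ consists of the pairs $(a_0,a_n)$ of those $R$-paths in which $a_0,\dots,a_{n-1}$ are live. The last term $a_n$ is unrestricted.

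Each \emph{atomic} relation below consists of the pairs $(a,b)$ in which $a$ is live and the stated condition holds. Here $p$ is a URI, $F$ is a finite set of URIs, and $P$ is a pattern without $\mathsf{GRAPH}$. The last column is used in the proof of Lemma~\ref{lem:closure}; its filter is omitted when $F=\emptyset$.
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{relation}&\text{condition}&\text{pattern}\\ \hline
\fw_p&\tup{a,p,b}\in G_a&(?x,p,?y)\\
\bw_p&\tup{b,p,a}\in G_a&(?y,p,?x)\\
\other_F&\tup{a,r,b}\in G_a\text{ for some }r\notin F&(?x,?z,?y)\FILTER\bigwedge_{r\in F}?z\neq r\\
\test_P&b=a\text{ and $P$ has a solution over }G_a&\GRAPH ?y\ P
\end{array}
\]

\begin{lemma}\label{lem:closure}
The atomic relations are definable. If $R$ and $R'$ are definable, then so are $R\cup R'$, $R\circ R'$ and $R^\oplus$.
\end{lemma}

\begin{lemma}\label{lem:eq}
Let $?x\in\V$ and $\gamma\in\U\cup\Lit\cup\V$ be distinct. There is an LDQL query $\Eq(?x,\gamma)$ that, for all $W$ and $S$, returns exactly the mappings $\mu$ with domain $\{?x,\gamma\}\cap\V$ and $\mu(?x)=\mu[\gamma]\in\terms(W)$. In particular, the relation $\id=\{(a,a) : a\in\terms(W)\}$ is definable.
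\end{lemma}

\section{Comparison with Previous Linked Data Query Formalisms}\label{sec:comp}

We take each formalism in the version defined in~\cite{HP15}. All our translations are effective.

NautiLOD tests and reachability-based queries evaluate a pattern over a single RDF graph, so we take their patterns to be free of $\mathsf{GRAPH}$. Nothing is lost by this. Without named graphs, an outermost $\mathsf{GRAPH}$ subpattern has a fixed finite result. Wherever a pattern is copied into an LDQL query, such a subpattern can thus be replaced by a union of constant bindings or by an unsatisfiable filter.

\subsection{Comparison with Property Paths under Context-Based Query Semantics}

PP expressions are given by
\[
e\ ::=\ p\ \mid\ !(u_1|\cdots|u_k)\ \mid\ e/e\ \mid\ e|e\ \mid\ e^*,
\]
where $p$ and the $u_i$ are URIs. Under context-based semantics, a step from $a$ may use only the triples of $G_a$ with subject $a$. Thus $e$ denotes the relation $R_e$ given by
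\begin{gather*}
R_p=\fw_p,\qquad R_{!(u_1|\cdots|u_k)}=\other_{\{u_1,\dots,u_k\}},\\
R_{e/f}=R_e\circ R_f,\qquad R_{e|f}=R_e\cup R_f,\qquad R_{e^*}=\id\cup R_e^+.
\end{gather*}
A \emph{PP-pattern} $\tup{\alpha,e,\beta}$, where $\alpha,\beta\in\U\cup\Lit\cup\V$, has the result
\[
\sem{\tup{\alpha,e,\beta}}^{\mathsf{ctxt}}_W=\{\mu : \dom(\mu)=\{\alpha,\beta\}\cap\V,\ (\mu[\alpha],\mu[\beta])\in R_e\}.
\]
In~\cite{HP15} the same five clauses are written directly for patterns, with composition appearing as a join on a fresh variable followed by a projection. A \emph{PP-based SPARQL query} combines the results of PP-patterns by SPARQL operators such as $\mathsf{AND}$, $\mathsf{UNION}$, $\mathsf{OPT}$ and $\mathsf{FILTER}$.

\begin{theorem}\label{thm:ppsep}
Let $q=(\SEED\{u_A\}\ q_0)$. No PP-based SPARQL query $P$ and seed set $S$ satisfy $\sem{P}^{\mathsf{ctxt}}_W=\sem{q}^S_W$ for all $W$.
\end{theorem}

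\begin{proof}[Sketch]
The query $q$ distinguishes $W_1$ from $W_2$, and the relations $R_e$ do not.
\end{proof}

\begin{theorem}\label{thm:pp}
Every PP-pattern $\tup{\alpha,e,\beta}$ has an LDQL query $q$ with $\sem{\tup{\alpha,e,\beta}}^{\mathsf{ctxt}}_W=\sem{q}^S_W$ for all $W$ and $S$, in particular for $S=\emptyset$.
\end{theorem}

\begin{proof}[Sketch]
A PP cannot leave a term that is not live. Deleting loops from paths therefore gives $R_{e^*}=\id\cup R_e^\oplus$, and the two lemmas apply.
\end{proof}

\subsection{Comparison with NautiLOD}

NautiLOD expressions without actions are given by
\[
e\ ::=\ p\ \mid\ p^{\wedge}\ \mid\ \tup{\_}\ \mid\ e/e\ \mid\ e|e\ \mid\ e^*\ \mid\ e[\mathsf{ASK}\ P].
\]
From a live URI $u$, the expression $e$ returns $\sem{e}^u_W=\{b : (u,b)\in N_e\}$, where
\begin{gather*}
N_p=\fw_p,\qquad N_{p^\wedge}=\bw_p,\qquad N_{\tup{\_}}=\other_\emptyset,\qquad N_{e[\mathsf{ASK}\,P]}=N_e\circ\test_P,\\
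N_{e/f}=N_e\circ N_f,\qquad N_{e|f}=N_e\cup N_f,\qquad N_{e^*}=\test_{\{\,\}}\cup N_e^+.
\end{gather*}
Every pair in $N_e$ starts with a live URI, since this holds for atomic relations and is preserved by union, composition and transitive closure. The requirement in~\cite{HP15} that the middle term of a concatenation be live is therefore built in.

An LDQL query $q$ with the single output variable $?x$ is \emph{equivalent} to $e$ if, for all $W$, all live $u$ and all URIs $b$, we have $b\in\sem{e}^u_W$ exactly when $\{?x\mapsto b\}\in\sem{q}^{\{u\}}_W$. Whether steps may also return literals and blank nodes does not affect this notion, because no step starts from such a term. We allow them, and our translation preserves them too.

\begin{theorem}\label{thm:naut}
Every NautiLOD expression without actions is equivalent to an LDQL query.
\end{theorem}

\begin{proof}[Sketch]
Here $N_e^+=N_e^\oplus$, so Lemma~\ref{lem:closure} applies directly.
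\end{proof}

\begin{theorem}\label{thm:nautsep}
No NautiLOD expression without actions is equivalent to $q_0$.
\end{theorem}

\subsection{Comparison with SPARQL under Reachability-Based Query Semantics}

A \emph{reachability criterion} is a Boolean function $c(t,u,P)$ of a triple, a URI and a graph pattern. A document is \emph{$(c,S,P)$-reachable} if it equals $\adoc(u_m)$ for some sequence of live URIs $u_0,\dots,u_m$, $m\geq0$, such that $u_0\in S$ and each $u_i$ with $i\geq1$ occurs in a triple $t\in G_{u_{i-1}}$ for which $c(t,u_i,P)$ is true. The result $\sem{P}^{\mathsf R(c,S)}_W$ is that of $P$ over the union of the data of all $(c,S,P)$-reachable documents.

The criterion $c_{\mathsf{All}}$ is always true and $c_{\mathsf{None}}$ is always false. The criterion $c_{\mathsf{Match}}$ is true exactly when $t$ matches some triple pattern of $P$.

\begin{theorem}\label{thm:reach}
For each $c\in\{c_{\mathsf{All}},c_{\mathsf{None}},c_{\mathsf{Match}}\}$ and each graph pattern $P$, some LDQL query $q$ satisfies $\sem{P}^{\mathsf R(c,S)}_W=\sem{q}^S_W$ for all $W$ and $S$.
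\end{theorem}

\begin{proof}[Sketch]
Each criterion admits the triples that match one of finitely many triple patterns. By (F3), one LPE step collects the URIs in these triples, and a star iterates it.
\end{proof}

\begin{theorem}\label{thm:reachsep}
Let $c$ be any reachability criterion. No graph pattern $P$ satisfies $\sem{P}^{\mathsf R(c,S)}_W=\sem{q_0}^S_W$ for all $W$ and $S$.
\end{theorem}

\section{Concluding Remarks and Future Work}\label{sec:concl}

The inclusions for PPs and NautiLOD hold for the same reason: neither language can move on from a term that cannot be looked up, so live closure is all the recursion they need. Lemma~\ref{lem:closure} applies to any other path language built from definable steps by union, composition and live closure.

As in~\cite{HP15}, Theorem~\ref{thm:pp} is about PP-patterns. It extends at once to their combinations by $\mathsf{AND}$, $\mathsf{UNION}$ and projection, since LDQL has these operators. We make no claim about translating combinations by $\mathsf{OPT}$ or $\mathsf{FILTER}$. We also leave succinctness aside: the query for $R^\oplus$ contains two copies of the query for $R$, so our translations can grow exponentially with the nesting depth of stars.

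\appendix

\section{Proofs}\label{app:proofs}

Auxiliary variables are always chosen fresh.

\subsection{Proof of Lemma~\ref{lem:closure}}

For an atomic relation, let $A$ be its pattern in the table. In the case of $\test_P$, first rename the variables of $P$ apart from $?x$ and $?y$. Take
\[
\pi_{\{?x,?y\}}\bigl(\SEED ?x\ \tup{\varepsilon,A}\bigr).
\]
A seed that is not live gives the empty dataset, over which $A$ has no solution. A live seed $a$ gives the dataset with default graph $G_a$ and the single named graph $\tup{a,G_a}$. The solutions of $A$ over it are joined with $?x\mapsto a$. Hence the values of $?y$ are exactly the terms $b$ that satisfy the condition in the table.

Union and composition are defined by
\[
Q_R(?x,?y)\UNION Q_{R'}(?x,?y)
\quad\text{and}\quad
\pi_{\{?x,?y\}}\bigl(Q_R(?x,?z)\AND Q_{R'}(?z,?y)\bigr).
\]

For live closure, put
\[
\Next_R(?v)=\pi_{\{?v\}}\bigl(\tup{\varepsilon,\GRAPH ?w\ \{\,\}}\AND Q_R(?w,?v)\bigr).
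\]
By (F1), the first conjunct binds $?w$ to the seed when the seed is live. So, for live $a$,
\begin{equation}\label{eq:next}
\sem{\Next_R(?v)}^{\{a\}}_W=\{\{?v\mapsto b\} : (a,b)\in R\}.
\end{equation}
Thus the LPE $\ell=\tup{?v,\Next_R(?v)}$ leads from a live $a$ to exactly the URIs $b$ with $(a,b)\in R$. Now take
\[
\pi_{\{?x,?y\}}\Bigl(\bigl(\SEED ?x\ \tup{\ell^*,\GRAPH ?z\ \{\,\}}\bigr)\AND Q_R(?z,?y)\Bigr).
\]
By (F1) and (F2), the first conjunct returns exactly the mappings $\{?x\mapsto a_0,\ ?z\mapsto a_m\}$ for sequences $a_0,\dots,a_m$, $m\geq0$, of live URIs whose consecutive pairs are in $R$. The second conjunct appends one $R$-step to an arbitrary term. Neither depends on $S$, so the query defines $R^\oplus$. \qed

\subsection{Proof of Lemma~\ref{lem:eq}}

Let $O=\occ((?s,?p,?o),?x)$. Let $A$ be $O\BIND{?x}{\gamma}$ if $\gamma$ is a variable, and $O\FILTER(?x=\gamma)$ otherwise. Put
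\[
\Eq(?x,\gamma)=\pi_{\{?x,\gamma\}\cap\V}\bigl(\SEED ?w\ \tup{\varepsilon,A}\bigr).
\]
Seeds that are not live contribute nothing. The live seeds retrieve every document of $W$, because $\adoc$ is onto. By (F3), the values that $O$ gives to $?x$ therefore range over exactly $\terms(W)$. The last operator of $A$ imposes $\mu(?x)=\mu[\gamma]$. \qed

\subsection{Proof of Theorem~\ref{thm:ppsep}}

If $(a,b)$ is in $\fw_p$ or $\other_F$, then $a$ occurs in its own document. In both $W_1$ and $W_2$ this forces $a=u_A$, and $u_A$ has the same document in both. So these relations agree on the two Webs. So does $\id$, because the Webs have the same documents. Hence every $R_e$, every PP-pattern and every PP-based SPARQL query has the same value on $W_1$ as on $W_2$. By Example~\ref{ex:query}, $q$ has different values on them, whatever $S$ is. \qed

\subsection{Proof of Theorem~\ref{thm:pp}}

Every relation $R_e$ has the following property:
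\begin{equation}\label{eq:inv}
\text{if $(a,b)\in R_e$, then $a,b\in\terms(W)$, and $a$ is live or $a=b$.}
\end{equation}
Indeed, $\fw_p$, $\other_F$ and $\id$ have it, and unions preserve it. Composition and transitive closure preserve it because a path that starts at a term that is not live stays at that term.

We claim that $\id\cup R_e^+=\id\cup R_e^\oplus$. The inclusion $\supseteq$ is clear. Conversely, take an $R_e$-path from $a$ to $b$. If $a=b$, then $(a,b)\in\id$ by~\eqref{eq:inv}. Otherwise, delete every step from a term to itself. At least one step remains, and by~\eqref{eq:inv} each remaining step starts at a live URI. Hence $(a,b)\in R_e^\oplus$.

Thus $R_{e^*}=\id\cup R_e^\oplus$. By Lemmas~\ref{lem:closure} and~\ref{lem:eq} and induction on $e$, every $R_e$ is definable. Choose distinct variables $?x,?y\notin\{\alpha,\beta\}$ and put
\[
q=\pi_{\{\alpha,\beta\}\cap\V}\bigl(\Eq(?x,\alpha)\AND Q_{R_e}(?x,?y)\AND\Eq(?y,\beta)\bigr).
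\]
For every $S$, this query returns exactly the mappings $\mu$ with domain $\{\alpha,\beta\}\cap\V$ such that $(\mu[\alpha],\mu[\beta])\in R_e$ and $\mu[\alpha],\mu[\beta]\in\terms(W)$. The last condition is redundant by~\eqref{eq:inv}. \qed

\subsection{Proof of Theorem~\ref{thm:naut}}

Every pair in $N_e$ starts with a live URI, so $N_e^+=N_e^\oplus$. By Lemma~\ref{lem:closure} and induction on $e$, every $N_e$ is definable. By~\eqref{eq:next}, the query $\Next_{N_e}(?x)$ is equivalent to $e$. \qed

\subsection{Proof of Theorem~\ref{thm:nautsep}}

In $W_1$, only $u_A$ occurs in its own document. So the only pair that can belong to a relation $\fw_p$, $\bw_p$ or $\other_F$ is $(u_A,u_B)$. Pairs in $\test_P$ end in live URIs. Hence no pair of an atomic relation ends in $p_0$, and union, composition and transitive closure preserve this. Therefore $p_0\notin\sem{e}^{u_A}_{W_1}$ for every $e$, whereas $\{?x\mapsto p_0\}\in\sem{q_0}^{\{u_A\}}_{W_1}$. \qed

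\subsection{Proof of Theorem~\ref{thm:reach}}

Let $T=\{tp_1,\dots,tp_k\}$ be $\{(?s,?p,?o)\}$ for $c_{\mathsf{All}}$, the empty set for $c_{\mathsf{None}}$, and the set of triple patterns of $P$ for $c_{\mathsf{Match}}$. In each case, $c(t,u,P)$ is true exactly when $t$ matches a member of $T$. Put
\[
\ell=\varepsilon\ \big|\ \tup{?v,\tup{\varepsilon,\occ(tp_1,?v)}}\ \big|\ \cdots\ \big|\ \tup{?v,\tup{\varepsilon,\occ(tp_k,?v)}},
\qquad q=\tup{\ell^*,P}.
\]
By (F3), for live $a$ the set $\sem{\ell}^a_W$ consists of $a$ and the URIs in those triples of $G_a$ that match a member of $T$. A step by $\varepsilon$ only repeats a URI and can be deleted from a sequence. So, by (F2), the live URIs in $\bigcup_{u\in S}\sem{\ell^*}^u_W$ are exactly the last elements of the sequences that define reachability. The default graph built by $q$ is therefore the union of the data of the $(c,S,P)$-reachable documents, and $P$ reads only the default graph. \qed

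\subsection{Proof of Theorem~\ref{thm:reachsep}}

Reachability depends on the seeds only through their documents. In $W_1$, the URIs $u_A$ and $u_C$ have the same document. Hence $\sem{P}^{\mathsf R(c,\{u_A\})}_{W_1}=\sem{P}^{\mathsf R(c,\{u_C\})}_{W_1}$ for every $c$ and $P$. By Example~\ref{ex:query}, $q_0$ has different results from these two seeds. \qed

\section{Remarks on the Original Proof}

The arguments above also avoid four small problems in the appendix of~\cite{HP15}. None of them affects the truth of the theorems.
\begin{enumerate}
\item The two Webs used there for Theorem~\ref{thm:ppsep} have different sets of terms, so the PP-pattern $\tup{?x,p^*,?x}$ does distinguish them.
\item The translation given there for $\tup{u,e^*,?y}$ always returns $\{?y\mapsto u\}$, whereas the semantics requires $u\in\terms(W)$.
\item NautiLOD expressions are rewritten there by identities of regular languages, which need not preserve the stated semantics. From $u_A$ in $W_2$, the expression $p_0^*/p_0$ returns $u_B$, while $p_0/p_0^*$ returns nothing.
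\item The construction given there for $c_{\mathsf{Match}}$ ignores repeated variables in a triple pattern. This fits the definition of matching in~\cite{H12}, but not the one stated in~\cite{HP15} and used here. Our proof also covers the definition in~\cite{H12}: replace each occurrence of a variable in $T$ by a fresh variable.
\end{enumerate}

\end{document}
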